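# Optimal Shrinkage Estimation of Variances from Three Replicates with an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gene expression experiments often measure a large number $G$ of genes in triplicate and stabilize the sample variances by shrinkage. The right amount of shrinkage depends on how much of their spread is real, a question usually settled by assuming normal errors. We remove this assumption. The errors have a common unknown distribution up to location and scale, and the gene means and variances may be arbitrarily dependent. We derive a closed-form identity that recovers ratios of moments of the variances from three replicates. Under finite second moments alone, it identifies the conditional mean of a variance given the residuals. Under moment determinacy and a further condition on tails or characteristic functions, it identifies the whole model.

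Suppose next that the variances lie in a known compact subinterval of $(0,\infty)$ and that the means and errors satisfy known moment bounds. For any non-zero integer power of the variances, we construct an estimator whose Stein risk is at most $G^{-1+o(1)}$ above that of the best geometric shrinkage rule, over a range of rules with finite variance. The exponent is optimal. If the errors have a density, a second procedure asymptotically attains the risk of the best gene-by-gene rule of any form. The sample means are essential: from triplicate residuals alone, the worst-case excess risk is at least of order $(\ln G)^{-2}$. With two replicates it does not tend to zero.

*Key words and phrases:* compound decision, empirical Bayes, gene expression data, identifiability, Kotlarski's lemma, Stein loss function.

## 1. INTRODUCTION

High-throughput experiments record the expression of thousands of genes, frequently with only three replicates per condition. A variance estimated from two degrees of freedom is very noisy, so it is standard to move it toward a value learned from the other genes. How far it should move depends on why the sample variances differ. If the true variances differ, little shrinkage is appropriate. If the true variances are equal and the errors have heavy tails, complete pooling is best.

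Most methods separate these explanations by assuming that the sample variances are scaled chi-squared variables. Smyth (2004) combined this assumption with a conjugate prior. Cui, Hwang, Qiu, Blades and Churchill (2005) applied James-Stein shrinkage on the logarithmic scale. Tong and Wang (2007) derived the optimal geometric shrinkage rule for a power of the variance, and showed how to estimate it when the number of genes is large. Gu and Koenker (2017), Kwon and Zhao (2023) and Ignatiadis and Sen (2025) treated the distribution of the variances nonparametrically, while keeping the normal likelihood. Without normality, Ignatiadis, Saha, Sun and Muralidharan (2023) used replicates to shrink means, and Ignatiadis and Roquain (2026) controlled the false discovery rate of moderated $t$-tests. These last two results do not concern optimal estimation of the variances.

The obstacle is identification. When all variances are equal, two replicates separate the distribution of the means from that of the errors, under conditions on characteristic functions (Kotlarski 1967, Evdokimov and White 2012). When the variance is a function of the mean, the latent variable is scalar, and the three-measurement theory of Hu and Schennach (2008) is available under completeness conditions. A free mean and a free variance form a two-dimensional latent variable, for which the usual extension of that theory takes five measurements (see Freyberger 2018). With four replicates, one can apply Kotlarski's argument to the logarithms of two disjoint absolute differences. Three replicates do not contain two disjoint differences, and their sample kurtosis is a constant.

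We show that three replicates are nevertheless enough. The missing information is in the sample means, which most variance shrinkage methods discard. Tong and Wang (2007) suggested combining their approach with the use of the sample mean initiated by Stein (1964). For triplicates with an unknown error distribution, such a combination changes the attainable excess risk from logarithmic to nearly parametric. Our identification results need finite second moments and, for the whole model, the further conditions of Theorem 1. Our risk bounds assume independent genes, variances bounded away from zero and infinity, and moment bounds on the means and errors. To our knowledge, neither the identity behind these results nor identification of this model from three replicates has appeared before.

Section 2 describes the model and derives the identity. Section 3 gives the identification theorem. Section 4 constructs the estimators and gives lower bounds. Section 5 discusses limitations, and the appendices contain the proofs.

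## 2. GEOMETRIC SHRINKAGE AND A MOMENT IDENTITY

Let
$$Y_{gj}=\mu_g+\sigma_g\epsilon_{gj},\qquad g=1,\dots,G,\quad j=1,\dots,n. \tag{1}$$
The errors are iid from an unknown distribution $F$ with mean 0 and variance 1. The pairs $\theta_g=(\mu_g,\sigma_g)$, with $\sigma_g>0$, are independent of each other and of the errors. They may be nonrandom, so fixed and random effects are both covered.

Let $\Pi$ be the average of the distributions of $\theta_1,\dots,\theta_G$. Symbols without the subscript $g$ refer to a randomly chosen gene. Thus $\theta=(\mu,\sigma)\sim\Pi$ and $\mathbf Y=(Y_1,\dots,Y_n)$. We call $(\Pi,F)$ a *model*, and always assume that $E(\mu^2+\sigma^2)<\infty$. Denote the distribution of $\sigma$ by $H$. Put
$$\mathbf R=(Y_j-\bar Y)_{j\le n},\qquad \nu=n-1,\qquad Z=\|\mathbf R\|^2/\nu=\sigma^2W,$$
where $W$ is the sample variance of the errors. For complex $s$, with the convention $0^s=0$, let
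$$m(s)=E\sigma^s,\qquad a(s)=E|\epsilon_1-\epsilon_2|^s .$$

The estimator of $\sigma_g^{2t}$ in Tong and Wang (2007) is $Z_g^{(1-\alpha)t}$ times a factor shared by all genes. We allow any constant factor, and write such a rule as $e^bZ_g^x$ with $x=(1-\alpha)t$. Under Stein loss function $L_1(v,\hat v)=\hat v/v-\ln(\hat v/v)-1$, its average risk is, up to a term free of $(b,x)$,
$$\rho(b,x)=e^b\,q(x)\,EZ^x-b-xE\ln Z,\qquad q(x)=\frac{m(2x-2t)}{m(2x)}. \tag{2}$$
Everything in (2) except $q$ is the expectation of an observable quantity. For integer $t$, the function $q$ is a product of ratios $m(s+2)/m(s)$ or their reciprocals. These ratios are what we need to learn.

For $n\ge3$, let $D=Y_1-Y_2$, $U=Y_3-Y_1$ and $A(s)=E|D|^s$. Define
$$\bar\mu(s)=\frac{E(Y_3|D|^{s+1})}{A(s+1)},\qquad r(s)=\frac{E\{(Y_3-\bar\mu(s))\,U\,|D|^s\}}{A(s)}. \tag{3}$$
Both depend only on the distribution of $(Y_1,Y_2,Y_3)$.

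**Lemma 1.** *Let $p=\operatorname{Re}s\ge0$. Suppose that $E(|\mu|\sigma^{p+1}+\sigma^{p+2})<\infty$, $E|\epsilon_1|^{p+1}<\infty$ and $A(s)A(s+1)\ne0$. Then*
$$r(s)=\frac{E\sigma^{s+2}}{E\sigma^{s}}. \tag{4}$$

To see this, note that independence gives $A(s)=m(s)a(s)$ and $E(Y_3|D|^{s+1})=E(\mu\sigma^{s+1})a(s+1)$. Hence $E\{(\mu-\bar\mu(s))\sigma^{s+1}\}=0$. Now
$$(Y_3-\bar\mu(s))U|D|^s=(\mu-\bar\mu(s))\sigma^{s+1}\cdot(\epsilon_3-\epsilon_1)|\epsilon_1-\epsilon_2|^s+\sigma^{s+2}\cdot\epsilon_3(\epsilon_3-\epsilon_1)|\epsilon_1-\epsilon_2|^s .$$
Each term is a product of two independent integrable factors. The first term has mean zero and the second has mean $m(s+2)a(s)$, which proves (4).

Using a held-out replicate as an unbiased proxy for $\mu$ is a familiar device (see Ignatiadis et al. 2023). The additional step here is to center it with the weight $|D|^{s+1}$, one power higher than the weight in $r(s)$. This cancels the term in which asymmetry of the errors interacts with dependence between $\mu$ and $\sigma$.

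## 3. IDENTIFICATION FROM THREE REPLICATES

Call a non-negative random variable *determinate* if all its moments are finite and no other distribution on $[0,\infty)$ has the same moments. We prove the following in Appendix 1.

**Theorem 1.** *Let $n\ge3$, and let $(\Pi,F)$ and $(\tilde\Pi,\tilde F)$ be models that give the same distribution of $\mathbf Y$.*

- *(i) The function $E(\sigma^2\mid\mathbf R)$ is the same under both models.*
- *(ii) If $\sigma^2$ or $(\epsilon_1-\epsilon_2)^2$ is determinate under the first model, then $H=\tilde H$.*
- *(iii) Suppose that the condition in (ii) holds. Suppose also that, under the first model, the characteristic function of $F$ has no real zeros, or one of $\epsilon_1$ and $\mu$ has a finite moment generating function near zero. Then $\Pi=\tilde\Pi$ and $F=\tilde F$.*

The competing model needs only finite second moments, and so does the true model in part (i). That part has a direct use. The best estimator of $\sigma^{-2}$ based on $\mathbf R$ under Stein loss is $1/E(\sigma^2\mid\mathbf R)$, and $\sigma^{-2}$ is the quantity that Tong and Wang (2007) recommended estimating for $F$-like statistics.

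Parts (ii) and (iii) allow heavy tails in either the parameters or the errors. If the errors have a finite moment generating function near zero, every $\Pi$ with finite second moments is identified. This includes log-normal variances and inverse Gamma variances with finite mean. If instead the variances are bounded or Gamma distributed, and the means have exponential tails, every $F$ with finite variance is identified.

## 4. OPTIMAL SHRINKAGE

Fix $B>1$. Let $\mathcal M$ be the class of models with
$$B^{-1}\le\sigma\le B,\qquad Ee^{|\mu|/B}\le B,\qquad E\epsilon_1^4\le B .$$
A supremum over a class of models includes all choices of the distributions of $\theta_1,\dots,\theta_G$ for which $(\Pi,F)$ is in the class. All minimizers below are chosen measurably.

### 4.1 Estimation of the Optimal Shrinkage Parameters

Fix $t\ne0$ and $\alpha_0\in[0,1)$, and let $I=\{(1-\alpha)t:\alpha_0\le\alpha\le1\}$. Let $\mathcal M_I$ consist of the models in $\mathcal M$ that satisfy
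$$E\{W^{2x}(1+\ln^4W)\}\le B\quad\text{for all }x\in I. \tag{5}$$
This is slightly stronger than finite variance of the rules being compared. Suppose that $F$ has a bounded density and a finite fifth moment, and that $B$ is large. Then (5) holds for $t=1$ with $\alpha_0=0$. It holds for $t<0$ whenever $(1-\alpha_0)|t|<\nu/4$.

The regret of an estimator $\boldsymbol\delta=(\delta_1,\dots,\delta_G)$ is
$$\operatorname{Reg}(\boldsymbol\delta)=\frac1G\sum_{g=1}^GEL_1(\sigma_g^{2t},\delta_g)-\min_{b\in\mathbb R,\,x\in I}EL_1(\sigma^{2t},e^bZ^x).$$
We propose a three-step estimator.

1. Compute $\hat r(s)$ by replacing the expectations in (3) with averages over genes, and project the result onto $[B^{-2},B^2]$. Put $\hat r(s)=1$ if a denominator vanishes.
2. Among functions $\hat m(s)=\int\sigma^s\,d\hat H(\sigma)$, where $\hat H$ is a probability measure on $[B^{-1},B]$, minimize the convex quadratic criterion
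$$\int_0^1\{\hat m(s+2)-\hat r(s)\hat m(s)\}^2\,ds .$$
3. Form $\hat\rho$ by replacing $m$ in (2) with $\hat m$, and $EZ^x$ and $E\ln Z$ with averages over genes. Let $(\hat b,\hat x)$ minimize $\hat\rho$ over $\mathcal K=[-3|t|B,\,3|t|B]\times I$. Set $\hat\delta_g=e^{\hat b}Z_g^{\hat x}$.

**Theorem 2.** *Let $n\ge3$ and let $t$ be a non-zero integer. There is a constant $C$, depending only on $B,n,t$ and $\alpha_0$, such that for all $G\ge16$,*
$$\sup_{\mathcal M_I}\operatorname{Reg}(\hat{\boldsymbol\delta})\le C\,G^{-1+C/\ln\ln G}.$$

The proof is in Appendix 2. For comparison, the large-$G$ theorem of Tong and Wang (2007) assumes normal errors, gives no rate, and requires $\nu>2|t|$. It therefore excludes triplicates when $t=\pm1$.

The same proof gives a closed-form measure of variance heterogeneity, because (4) implies that $\operatorname{var}(\sigma^2)=r(0)\{r(2)-r(0)\}$.

**Corollary 1.** *For $n\ge3$, the estimator $\hat r(0)\{\hat r(2)-\hat r(0)\}$ of $\operatorname{var}(\sigma^2)$ has mean squared error $O(1/G)$, uniformly over the models in $\mathcal M$ with $E\epsilon_1^6\le B$.*

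### 4.2 The Best Rule of Any Form

A geometric rule ignores the shape of the residual vector and any relation between means and variances. We now compare with an oracle that uses both. Let $\mathcal A$ be a compact interval, and let $L(\theta,d)$ be a bounded continuous loss on $(\mathbb R\times[B^{-1},B])\times\mathcal A$. Define
$$\mathcal R^*(\Pi,F)=\inf_\delta EL(\theta,\delta(\mathbf Y)),$$
where the infimum is over all measurable $\delta:\mathbb R^n\to\mathcal A$. In Appendix 3 we prove the following.

**Theorem 3.** *Let $n\ge3$. There are decisions $\hat d_1,\dots,\hat d_G$, depending only on the data, $B$ and $L$, with the following property. For every $F$ that has a density and satisfies $E\epsilon_1^4\le B$,*
$$\limsup_{G\to\infty}\ \sup_{\Pi:\,(\Pi,F)\in\mathcal M}\left\{\frac1G\sum_{g=1}^GEL(\theta_g,\hat d_g)-\mathcal R^*(\Pi,F)\right\}\le0 .$$

Taking $\mathcal A=[B^{-2|t|},B^{2|t|}]$ covers estimation of $\sigma_g^{2t}$ for every real $t\neq0$, under either Stein loss or the squared loss $(\hat v/v-1)^2$. Projection onto this interval increases neither loss, so the oracle is unrestricted. The theorem also covers decisions about $\mu_g$ or $\mu_g/\sigma_g$ under bounded continuous losses.

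### 4.3 Lower Bounds

**Theorem 4.** *Let $t\neq0$ and $(1-\alpha_0)t>-\nu/4$, and let $B$ be sufficiently large. There is a $c>0$ such that, for all large $G$:*

- *(i) if $n=2$, every estimator satisfies $\sup_{\mathcal M_I}\operatorname{Reg}(\boldsymbol\delta)\ge c$;*
- *(ii) if $n=3$, every estimator that depends only on $\mathbf R_1,\dots,\mathbf R_G$ satisfies $\sup_{\mathcal M_I}\operatorname{Reg}(\boldsymbol\delta)\ge c/(\ln G)^2$;*
- *(iii) for any fixed $n\geq2$, every estimator satisfies $\sup_{\mathcal M_I}\operatorname{Reg}(\boldsymbol\delta)\ge c/G$.*

The proof is in Appendix 4. Part (i) uses two fixed models with bounded errors that have densities. It therefore shows that Theorems 1, 2 and 3 all fail for duplicates. Part (ii) applies to every method computed from the sample variances alone. Part (iii) shows that the exponent in Theorem 2 cannot be improved.

## 5. DISCUSSION

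Under the conditions of Section 4, three replicates are necessary and sufficient to learn the optimal shrinkage of variances without knowing the error distribution. With exactly three, a polynomial rate is possible only if the sample means are used.

The results have several limitations. The error distribution must be common to all genes up to location and scale. The constant in Theorem 2 grows with the spread of the gene means relative to the noise, which is often large in expression data, and we have not studied finite-sample performance numerically. Theorem 2 requires an integer power because (4) shifts the exponent of $\sigma^2$ by one. Theorem 3 allows all powers, but it is an existence result without a rate. We do not know whether the determinacy condition in Theorem 1 (ii) can be removed.

## APPENDIX 1: THE PROOF OF THEOREM 1

We use two classical facts.

- If the Mellin transform $\int y^s\,d\lambda(y)$ of a positive measure has a finite right abscissa of convergence $s_0$, it has no analytic continuation to a neighborhood of $s_0$ (Widder 1941, Chapter II, Theorem 5b).
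- A distribution with a finite moment generating function near zero has a characteristic function that is analytic along the real line. No other characteristic function agrees with it near zero (Lukacs 1970, Chapter 7).

**Lemma 2.** *Let $f$ and $\tilde f$ be the Mellin transforms of non-zero finite positive measures on $(0,\infty)$. Assume that $f(s)<\infty$ for all $s>0$ and $\tilde f(2)<\infty$. Suppose that*
$$\tilde f(2+i\tau)/f(2+i\tau)=\tilde f(i\tau)/f(i\tau)$$
*for all real $\tau$ near zero. Then $\tilde f(2k)$ is finite for every integer $k\ge0$, and $\tilde f(2k)/f(2k)$ does not depend on $k$.*

[*Proof*] Since $f>0$ on $[0,2]$, there is an $\eta>0$ such that $Q=\tilde f/f$ is continuous on $\{0\le\operatorname{Re}s\le2,\ |\operatorname{Im}s|<\eta\}$, analytic in its interior, and equal on its two vertical sides. By Morera's theorem, $Q$ extends to an analytic function of period 2 on $\{|\operatorname{Im}s|<\eta\}$. Then $Qf$ continues $\tilde f$ analytically along the whole positive axis. By the first fact above, $\tilde f(s)$ is finite and equals $Q(s)f(s)$ for all $s>0$. Finally, $Q(2k)=Q(0)$.

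The functions $m$, $a$ and $A$ are continuous on the strip $0\le\operatorname{Re}s\le2$, analytic in its interior, and positive on $[0,2]$. By the reflection principle, $A$ cannot vanish on a segment of the imaginary axis. Its zeros on the line $\operatorname{Re}s=1$ are isolated. Hence
$$\mathcal T=\{\tau\in\mathbb R:A(i\tau)A(1+i\tau)\ne0\}$$
is dense and contains a neighborhood of zero. For $\tau\in\mathcal T$, Lemma 1 applies to both models with $s=i\tau$, so
$$\frac{m(2+i\tau)}{m(i\tau)}=r(i\tau)=\frac{\tilde m(2+i\tau)}{\tilde m(i\tau)}. \tag{6}$$

[*Proof of (i)*] Write $\mathbf R=\sigma\mathbf e$, where $\mathbf e$ is the residual vector of the errors. For a bounded measurable $h$ on the unit sphere, put $h_\tau(\mathbf y)=\|\mathbf y\|^{i\tau}h(\mathbf y/\|\mathbf y\|)$ and $h_\tau(\mathbf 0)=0$. Then
$$Eh_\tau(\mathbf R)=m(i\tau)Eh_\tau(\mathbf e),\qquad E\{\sigma^2h_\tau(\mathbf R)\}=m(2+i\tau)Eh_\tau(\mathbf e). \tag{7}$$
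Thus $E\{\sigma^2h_\tau(\mathbf R)\}=r(i\tau)Eh_\tau(\mathbf R)$ for $\tau\in\mathcal T$. The left side is therefore the same under both models on $\mathcal T$, and by continuity for all $\tau$.

By uniqueness of Fourier transforms in the variable $\ln\|\mathbf R\|$, the finite measures $E(\sigma^2;\mathbf R\in\cdot)$ of the two models agree away from the origin. Both have total mass $ED^2/2$, so they agree everywhere. Their density with respect to the distribution of $\mathbf R$ is $E(\sigma^2\mid\mathbf R)$.

[*Proof of (ii)*] Suppose that $\sigma^2$ is determinate. By (6), Lemma 2 and $m(0)=\tilde m(0)=1$, the variable $\sigma^2$ has the same moments under both models. Hence $H=\tilde H$.

Suppose instead that $(\epsilon_1-\epsilon_2)^2$ is determinate. Since $ma=A=\tilde m\tilde a$ on the strip, (6) shows that $a$ and $\tilde a$ satisfy the condition of Lemma 2. Also $a(2)=\tilde a(2)=2$. Thus $(\epsilon_1-\epsilon_2)^2$ has the same moments, and hence the same distribution, under both models. It follows that $a=\tilde a$, so $m=\tilde m$ on $[0,2]$ and $H=\tilde H$.

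[*Proof of (iii)*] Let $\phi$ and $\tilde\phi$ be the characteristic functions of $F$ and $\tilde F$. We know that $m=\tilde m$ and that $m(i\tau)\neq0$ on $\mathcal T$. By the first equation in (7), $\mathbf e$ has the same distribution under both models. In particular $a=\tilde a$, and
$$\phi(u)\phi(v)\phi(-u-v)=\tilde\phi(u)\tilde\phi(v)\tilde\phi(-u-v).$$
Taking $v=0$ gives $|\phi|=|\tilde\phi|$. Let $J$ be the largest open interval around zero on which $\phi\ne0$. On $J$, the ratio $\chi=\tilde\phi/\phi$ is continuous, has modulus one, and satisfies $\chi(u+v)=\chi(u)\chi(v)$ whenever $u,v,u+v\in J$. Hence $\chi(u)=e^{i\gamma u}$ for some real $\gamma$. Both error means are zero, so $\gamma=0$ and $\phi=\tilde\phi$ on $J$.

Next, $E(|D|^{i\tau}e^{iuY_3})=a(i\tau)E(\sigma^{i\tau}e^{iuY_3})$, and $a(i\tau)\neq0$ on $\mathcal T$. Therefore $(\sigma,Y_3)$ has the same distribution under both models. Let $\psi_\sigma$ be the conditional characteristic function of $\mu$ given $\sigma$. For $H$-almost every $\sigma$,
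$$\psi_\sigma(u)\phi(\sigma u)=\tilde\psi_\sigma(u)\tilde\phi(\sigma u)\quad\text{for all }u. \tag{8}$$

If $\phi$ has no zeros, or $\epsilon_1$ has a finite moment generating function near zero, then $\phi=\tilde\phi$ everywhere and any zeros are isolated. Then (8) gives $\psi_\sigma=\tilde\psi_\sigma$.

If $\mu$ has a finite moment generating function near zero, so does its conditional distribution for almost every $\sigma$. By (8), $\psi_\sigma=\tilde\psi_\sigma$ near zero, and hence everywhere. The zeros of $\psi_\sigma$ are isolated, so (8) gives $\phi=\tilde\phi$. In each case $\Pi=\tilde\Pi$ and $F=\tilde F$.

## APPENDIX 2: THE PROOF OF THEOREM 2 AND COROLLARY 1

Here and in Appendix 4, $c$ and $C$ denote positive constants that depend only on $B,n,t,\alpha_0$ and may change from line to line. Let $\|\cdot\|_2$ be the norm of $L^2[0,1]$.

[*Step 1: estimation of $r$*] For $s\in[0,1]$, $r(s)$ is a rational function of the means of
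$$|D|^s,\quad |D|^{s+1},\quad Y_3|D|^{s+1},\quad U|D|^s,\quad Y_3U|D|^s .$$
Each variable has second moment at most $C$. For example, the square of the last is at most
$$C(\mu^2+\epsilon_3^2)(\epsilon_1^2+\epsilon_3^2)(1+\epsilon_1^2+\epsilon_2^2),$$
in which no error has degree above four. By independence across genes, each of the five averages has mean squared error at most $C/G$.

The Paley-Zygmund inequality gives $P(|\epsilon_1-\epsilon_2|\ge1)\ge c$. Hence the denominators $A(s)$ and $A(s+1)$ are at least some constant $c_0>0$. When all five averages are within $c_0/2$ of their means, $|\hat r(s)-r(s)|$ is at most $C$ times the largest deviation. The complementary event has probability at most $C/G$, and $|\hat r-r|\le B^2$ always. Therefore
$$E\{\hat r(s)-r(s)\}^2\le C/G,\qquad E\|\hat r-r\|_2^2\le C/G. \tag{9}$$
If $E\epsilon_1^6\le B$, the same argument applies at $s=2$. Since $r$ and $\hat r$ are bounded, Corollary 1 follows.

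[*Step 2: extrapolation*] We use polynomial extrapolation of an analytic function, a standard device (see Demanet and Townsend 2019). Let
$$\Delta(s)=\hat m(s+2)m(s)-m(s+2)\hat m(s).$$
The true $H$ is feasible in the second step of the estimator, so
$$\|\hat m(\cdot+2)-\hat r\hat m\|_2\le\|(r-\hat r)m\|_2 .$$
On $[0,1]$ we have $\Delta=m\{\hat m(\cdot+2)-r\hat m\}$. Hence $\|\Delta\|_2\le C\|\hat r-r\|_2$.

We can write $\Delta(s)=\int e^{sy}\,d\lambda(y)$, where $\lambda$ is a signed measure on $|y|\le2\ln B$ with total variation at most $2B^2$. Let $S=[-2|t|,2|t|]$, and let $P_N$ be the Taylor polynomial of $\Delta$ at zero of degree $N-1$. Then $\Delta-P_N$ and its derivative are bounded by $C^N/N!$ on $S$. Expanding $P_N$ in the orthonormal Legendre polynomials on $[0,1]$ gives $\sup_S(|P_N|+|P_N'|)\le C^N\|P_N\|_2$. Thus, for every $N\ge1$,
$$\sup_S(|\Delta|+|\Delta'|)\le C^N\left(\|\Delta\|_2+1/N!\right).$$
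Take the smallest $N$ with $N!\ge\sqrt G$, so that $N\le C\ln G/\ln\ln G$. By (9),
$$E\sup_S(|\Delta|+|\Delta'|)^2\le\eta_G\triangleq CG^{-1+C/\ln\ln G}.$$

On any fixed compact interval, $m$ and $\hat m$ are bounded above and away from zero, and have bounded derivatives. Moreover,
$$\frac{\hat m(s+2)}{\hat m(s)}-\frac{m(s+2)}{m(s)}=\frac{\Delta(s)}{m(s)\hat m(s)}.$$
Because $t$ is an integer, $q(x)$ is a product of $|t|$ ratios $m(s+2)/m(s)$, or of their reciprocals, at points $s\in S$. Hence $\hat q(x)=\hat m(2x-2t)/\hat m(2x)$ satisfies
$$\sup_I(|\hat q|+|\hat q'|)\le C,\qquad E\sup_I(|\hat q-q|+|\hat q'-q'|)^2\le C\eta_G. \tag{10}$$

[*Step 3: the estimated risk*] Up to a term free of $(b,x)$, the realized average loss is
$$\ell(b,x)=\frac1G\sum_{g=1}^G\left(e^bZ_g^x\sigma_g^{-2t}-b-x\ln Z_g\right),$$
and $E\ell=\rho$. Let $f(x)$ be the centered average of $Z_g^x\ln^kZ_g$, or of $\sigma_g^{-2t}Z_g^x\ln^kZ_g$, with $k=0$ or $1$. By (5), $E\{f(x)^2+f'(x)^2\}\le C/G$ on $I$. Since $\sup_If^2\le C\int_I(f^2+f'^2)$, we obtain $E\sup_If^2\le C/G$. Combining this with (10),
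$$\Xi\triangleq\sup_{\mathcal K}\|\nabla(\hat\rho-\rho)\|+\sup_{\mathcal K}\|\nabla(\ell-\rho)\|\quad\text{satisfies}\quad E\Xi^2\le C\eta_G. \tag{11}$$

[*Step 4: curvature*] By Chebyshev's inequality, some subinterval of $[-2,2]$ of length $1/2$ has $F$-probability at least $3/32$. If all $n$ errors fall in it, then $W\le1/4$. Hence $P(W\le1/4)\ge c$. Since $EW=1$ and $EW^2\le C$, we also have $P(W\ge1/2)\ge c$. By (5) at $x=0$, both bounds remain true, with a smaller $c$, after intersecting the events with $\{|\ln W|\le C\}$.

On these two events, the weight $e^bZ^x\sigma^{-2t}$ is at least $c$ throughout $\mathcal K$. For a given $\sigma$, the values of $\ln Z$ on the two events are bounded and at least $\ln2$ apart. Therefore, for every unit vector $(v_1,v_2)$,
$$E\{e^bZ^x\sigma^{-2t}(v_1+v_2\ln Z)^2\}\ge c .$$
The left side is the Hessian form of $\rho$, so $\rho$ is strongly convex on $\mathcal K$.

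For fixed $x$, the best $b$ is $-\ln\{m(2x-2t)EW^x\}$. By (5) and Jensen's inequality, $\exp(-|t|B^{1/4})\le EW^x\le B^{1/2}$. Thus this $b$ has absolute value at most $3|t|B$, and the minimizer $\beta^*$ of $\rho$ over $\mathbb R\times I$ lies in $\mathcal K$.

Put $\hat\beta=(\hat b,\hat x)$. Since $\hat\rho(\hat\beta)\le\hat\rho(\beta^*)$,
$$c\|\hat\beta-\beta^*\|^2\le\rho(\hat\beta)-\rho(\beta^*)\le\Xi\|\hat\beta-\beta^*\|.$$
Consequently,
$$\ell(\hat\beta)-\ell(\beta^*)\le(\ell-\hat\rho)(\hat\beta)-(\ell-\hat\rho)(\beta^*)\le\Xi\|\hat\beta-\beta^*\|\le C\Xi^2 .$$
The expectation of the left side is $\operatorname{Reg}(\hat{\boldsymbol\delta})$, so (11) completes the proof.

## APPENDIX 3: THE PROOF OF THEOREM 3

Given Theorem 1, we can follow the plug-in approach to compound decisions that originates with Robbins (1951).

The class $\mathcal M$ is compact under weak convergence. Indeed, the moment bounds give tightness and pass to limits, and the fourth moment bound preserves the mean and variance of $F$. The map from $(\Pi,F)$ to the distribution $P_{\Pi,F}$ of $\mathbf Y$ is continuous. It is one-to-one on $\mathcal M$ by Theorem 1 (iii), because $\sigma$ is bounded and $\mu$ has an exponential moment. Its inverse is therefore uniformly continuous on the image.

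Metrize weak convergence by $d(P,Q)=\sum_k2^{-k}|\int f_k\,d(P-Q)|$, where $\{f_k\}$ is a convergence-determining sequence of continuous functions bounded by one. The empirical distribution $P_G$ of $\mathbf Y_1,\dots,\mathbf Y_G$ satisfies $Ed(P_G,P_{\Pi,F})\le G^{-1/2}$. Let $(\hat\Pi,\hat F)$ minimize the distance to $P_G$ over $\mathcal M$. Then
$$Ed(P_{\hat\Pi,\hat F},P_{\Pi,F})\le2G^{-1/2}. \tag{12}$$

Let $\delta^{(1)},\delta^{(2)},\dots$ be dense, under locally uniform convergence, among the continuous maps from $\mathbb R^n$ to $\mathcal A$. Put
$$\mathcal R_k(\Pi,F)=EL(\theta,\delta^{(k)}(\mathbf Y)),\qquad \ell_k=\frac1G\sum_{g=1}^GL(\theta_g,\delta^{(k)}(\mathbf Y_g)).$$
Each $\mathcal R_k$ is continuous on $\mathcal M$. By Lusin's theorem and bounded convergence, $\inf_k\mathcal R_k=\mathcal R^*$. The variable $\ell_k$ has mean $\mathcal R_k(\Pi,F)$ and variance $O(1/G)$. With (12), this gives $\sup_{\mathcal M}E|\mathcal R_k(\hat\Pi,\hat F)-\ell_k|\to0$ for each $k$. We can therefore choose $k_G\to\infty$ so slowly that
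$$\zeta_G\triangleq\sum_{k\le k_G}\sup_{\mathcal M}E|\mathcal R_k(\hat\Pi,\hat F)-\ell_k|\to0 .$$
Let $\hat k$ minimize $\mathcal R_k(\hat\Pi,\hat F)$ over $k\le k_G$, and set $\hat d_g=\delta^{(\hat k)}(\mathbf Y_g)$. Then
$$E\ell_{\hat k}\le\min_{k\le k_G}\mathcal R_k(\Pi,F)+2\zeta_G. \tag{13}$$

Now fix an $F$ with a density. The distribution of $\mathbf Y$ given $\theta$ is continuous in $\theta$ in total variation. As $\delta$ ranges over all measurable rules, the functions $\theta\mapsto E\{L(\theta,\delta(\mathbf Y))\mid\theta\}$ are thus uniformly bounded and equicontinuous at every point. Under weak convergence, integrals converge uniformly over any such family (Ranga Rao 1962, Theorem 3.1). Hence $\mathcal R^*(\cdot,F)$ is continuous.

By Dini's theorem, $\min_{k\le K}\mathcal R_k(\cdot,F)$ decreases to $\mathcal R^*(\cdot,F)$ uniformly on the compact set $\{\Pi:(\Pi,F)\in\mathcal M\}$. Together with (13), this proves the theorem.

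## APPENDIX 4: THE PROOF OF THEOREM 4

Let $T_g$ be the information about gene $g$ that the estimator may use. It is $\mathbf Y_g$ in part (i) and $\mathbf R_g$ in part (ii). Consider two models in $\mathcal M_I$, indexed by 0 and 1, each with iid genes. In model 0, $\sigma\equiv1$. In model 1, let
$$v=\operatorname{var}_1(\sigma^2),\qquad \kappa^2=E_1\{E_1(\sigma^{-2t}\mid T)-1\}^2 .$$
Let $\omega$ be the total variation distance between the two distributions of $(T_1,\dots,T_G)$.

**Lemma 3.** *The regrets of any estimator based on $T_1,\dots,T_G$ satisfy*
$$\operatorname{Reg}_1\ge cv^2-C\kappa(\operatorname{Reg}_0+\omega)^{1/2}.$$

[*Proof*] Projecting each $\delta_g$ onto $[B^{-2|t|},B^{2|t|}]$ increases neither regret, so we assume this has been done. Put $V=G^{-1}\sum_g(\delta_g-1)^2$. The oracle risk in model 0 is zero, so $\operatorname{Reg}_0\ge cE_0V$. Hence $E_1V\le C(\operatorname{Reg}_0+\omega)$.

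Since $\ln\delta\le\delta-1$,
$$L_1(\sigma^{2t},\delta)-L_1(\sigma^{2t},1)\ge(\delta-1)(\sigma^{-2t}-1).$$
Condition on $T_1,\dots,T_G$, and use independence of the genes and the Cauchy-Schwarz inequality. In model 1, the risk of $\boldsymbol\delta$ is then at least the risk of the constant 1 minus $\kappa(E_1V)^{1/2}$.

Now consider the geometric rule $\exp\{x(\ln Z-E_1\ln Z)\}$. By Taylor's theorem and (5), its risk minus that of the constant 1 is at most
$$x\operatorname{cov}_1(\sigma^{-2t},\ln\sigma^2)+Cx^2 .$$
Both arguments of the covariance are monotone functions of $\sigma^2$ with derivatives bounded away from zero. The covariance therefore has sign opposite to $t$ and absolute value at least $cv$. Take $x\in I$ to be a small constant multiple of $v\operatorname{sign}(t)$. The oracle then improves on the constant 1 by at least $cv^2$, and the lemma follows.

[*Proof of (i)*] Let $X_1,X_2$ be iid with density $2/3$ on $[0,1]$ and $1/3$ on $(1,2]$. Let $K$ be independent of them, with $P(K=k)=2^{-k-1}$ for $k\ge0$. Write $u_J$ for the uniform probability density on $J\times J$. The density of $(X_1,X_2)$ is
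$$\tfrac29u_{[0,1]}+\tfrac89u_{[0,2]}-\tfrac19u_{[1,2]}.$$
After shifting by $K$, the terms on unit squares telescope. The density of $(K+X_1,K+X_2)$ is therefore
$$\tfrac19u_{[0,1]}+\tfrac89\sum_{k\ge0}2^{-k-1}u_{[k,k+2]}. \tag{14}$$

By construction, this pair follows model (1) with constant variance $11/36$. By (14), it also follows model (1) with uniform errors and variances $1/12$ and $1/3$, taken with probabilities $1/9$ and $8/9$. Multiply the data by $6/\sqrt{11}$, and call these models 0 and 1. Both have bounded errors with bounded densities, and means with geometric tails. They lie in $\mathcal M_I$ for large $B$. Here $\omega=0$, $v$ is a positive constant and $\kappa\le C$. Lemma 3 gives $\max(\operatorname{Reg}_0,\operatorname{Reg}_1)\ge c$.

[*Proof of (ii)*] For small $\tau>0$, let $\xi$ be a standard normal variable conditioned on $|\xi|\le1/(6\tau)$. Take $\mu=0$ in both models. In model 0, $\sigma=1$ and each error is an independent copy of $(1+\sqrt2\tau\xi)^{1/2}N$, where $N$ is standard normal and independent of $\xi$. In model 1, the errors are standard normal and $\sigma^2=1+\tau\xi$. For large $B$, both models lie in $\mathcal M_I$ for all small $\tau$, and $v\ge c\tau^2$.

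We first bound $\omega$. By the Cauchy-Schwarz inequality and the normal tail bound,
$$|Ee^{\lambda\xi}-e^{\lambda^2/2}|\le Ce^{\lambda^2}e^{-c/\tau^2}\quad\text{for all real }\lambda .$$
Let $u_1+u_2+u_3=0$ and $\|\mathbf u\|\le1/\tau$. Apply this bound with $\lambda=\tau u_j^2/\sqrt2$ in model 0, where $\lambda^2\le u_j^2/2$. Apply it with $\lambda=\tau\|\mathbf u\|^2/2$ in model 1, where $\lambda^2\le\|\mathbf u\|^2/4$. The two characteristic functions of $\mathbf R$ at $\mathbf u$ are then within $Ce^{-c/\tau^2}$ of
$$\exp\Big(-\frac{\|\mathbf u\|^2}2+\frac{\tau^2}4\sum_{j=1}^3u_j^4\Big)\quad\text{and}\quad\exp\Big(-\frac{\|\mathbf u\|^2}2+\frac{\tau^2}8\|\mathbf u\|^4\Big),$$
respectively. These are equal, because $\sum_ju_j^4=\|\mathbf u\|^4/2$ on the residual plane.

For $\|\mathbf u\|>1/\tau$, both characteristic functions are at most $e^{-3\|\mathbf u\|^2/8}$. By Fourier inversion, the two densities differ uniformly by at most $Ce^{-c/\tau^2}$. Both distributions give probability at most $Ce^{-c/\tau^2}$ to $\{\|\mathbf R\|>1/\tau\}$. Hence $\omega\le CGe^{-c/\tau^2}$.

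We next bound $\kappa$. In model 1, $E\sigma^{-2t}=1+O(\tau^2)$ and $\operatorname{var}(\sigma^{-2t})\le C\tau^2$. Let $P_\sigma$ be the distribution of $\mathbf R$ given $\sigma$, let $P$ be its marginal distribution, and let $\tilde\sigma$ be an independent copy of $\sigma$. Suppose that $Eh(\mathbf R)^2=1$. The Cauchy-Schwarz inequality and convexity of the chi-squared divergence give
$$\operatorname{var}[E\{h(\mathbf R)\mid\sigma\}]\le E\chi^2(P_\sigma\|P)\le E\chi^2(P_\sigma\|P_{\tilde\sigma})=E\frac{(\sigma^2-\tilde\sigma^2)^2}{\sigma^2(2\tilde\sigma^2-\sigma^2)}\le C\tau^2 .$$
Thus $|E\{(\sigma^{-2t}-1)h(\mathbf R)\}|\le C\tau^2$. Taking the supremum over $h$ gives $\kappa\le C\tau^2$.

Choose $\tau^2=c_1/\ln G$, with $c_1$ so small that $\omega\le C/G$. Lemma 3 becomes
$$\operatorname{Reg}_1\ge c\tau^4-C\tau^2(\operatorname{Reg}_0+C/G)^{1/2}.$$
For large $G$, one of the two regrets is therefore at least a constant multiple of $\tau^4=c_1^2/(\ln G)^2$.

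[*Proof of (iii)*] Take normal errors and $\mu_g=0$. Let all $\sigma_g$ equal 1 in one model, and all equal $1+G^{-1/2}$ in the other. Both oracle risks are zero. The Kullback-Leibler divergence between the two distributions of the data is bounded, so $\int\min(dP_0,dP_1)\ge c$. For any action, the two average losses sum to at least $c/G$. The two regrets therefore sum to at least a constant multiple of $1/G$.
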